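\documentclass[11pt,a4paper]{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amssymb}
\usepackage[leqno]{amsmath}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\lcm}{lcm}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\PSPACE}{\textup{PSPACE}}
\newcommand{\last}{\mathrm{last}}

\title{Periodic Scheduling of a Single Lock with Finite Capacity\\ or General Lockage Time is PSPACE-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Periodic schedules are attractive for inland waterway locks because they promise to be easy to state and to follow. We ask whether such a schedule can also be optimal when the chamber has finite capacity, or when arrivals are not aligned with the lockages. Identical vessels arrive in periodic streams, whose number is part of the input, and the objective is the long-run average waiting time.

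We prove that comparing the optimum with a rational threshold is PSPACE-complete, even if all data of the lock and the streams are given in unary. This holds for unit lockage time when the capacity is part of the input. It also holds for unlimited capacity and one-way traffic when the lockage time is part of the input. In both settings, optimal periodic schedules cannot in general be described by circuits of polynomial size, unless $\PSPACE\subseteq\mathrm{P/poly}$.

Near-optimal schedules behave differently. For every load $\rho<1$, we construct a periodic schedule within a factor $1+\varepsilon$ of the optimum whose action at any given time is computable in time polynomial in the input length, the lockage time, $1/\varepsilon$ and $1/(1-\rho)$. At load $\rho=1$, it is NP-hard to find even the first action of a periodic schedule within a factor $1.04$.
\end{abstract}

\section{Introduction}

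Locks are the bottlenecks of inland waterways, and skippers can plan their voyages only if lock operations are predictable. For this reason, Golak, Grigoriev, van Lent and van der Zanden~\cite{GGLZ} proposed to describe the traffic by periodic streams of vessels and to operate the lock periodically. In their model, the chamber holds any number of vessels and every lockage takes one time period, so that arrivals are aligned with the movements of the lock. For two streams, they obtain an optimal schedule in closed form: the operator inserts the current time into a short expression and reads off the action.

They name the capacity of the chamber as the first feature that a practical model must include, and ask what such extensions mean for algorithms and complexity. The underlying question is whether periodic traffic admits an optimal periodic schedule that is also simple. In this work, we show that under standard complexity assumptions the answer is negative as soon as either of the two simplifications is dropped. Below full load, it becomes positive if a small relative loss is accepted.

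\paragraph{Related Literature.}
When the vessels are listed one by one, the total waiting time at a single lock can be minimized in polynomial time. This was shown by Passchyn et al.~\cite{Lockmaster}, for general lockage times and also with a bound on the number of vessels per lockage. For periodic streams, Golak et al.~\cite{GGLZ} give a dynamic program whose running time is proportional to the least common multiple of the periodicities. They also give an approximation scheme that extends a schedule piece by piece. Both algorithms assume unit lockage time and unlimited capacity, and no hardness result is given. Periodic streams are a high-multiplicity encoding. Brauner et al.~\cite{Brauner} discuss notions of efficiency for such encodings, including \emph{pointwise} algorithms, which answer single queries about a schedule.

Simultaneous congruences are a classical source of coNP-hardness for periodic tasks with given offsets, see Baruah, Howell and Rosier~\cite{BHR}. PSPACE-completeness is known for periodic versions of NP-complete problems, by Orlin~\cite{Orlin}, and for cyclic routing with deadlines, by Ho and Ouaknine~\cite{HO}. Recently, Fotakis et al.~\cite{Pinwheel} proved it for pinwheel scheduling with deadlines in binary. These reductions store a whole truth assignment in the state of the system. A lock offers no room for this: apart from the clock, it has only polynomially many relevant states in our instances.

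That a small memory and a long clock suffice for PSPACE goes back to Cai and Furst~\cite{CF}. G\"oller and Lohrey~\cite{GL} combined this principle with small formulas that decode a counter from its residues, in order to prove lower bounds for one-counter processes. The evaluation of formulas by narrow planar mazes was studied by Barrington et al.~\cite{BLMS}. Section~\ref{sec:programs} adapts these ideas. Approximation schemes for PSPACE-hard periodic problems were obtained by Marathe et al.~\cite{Marathe} by cutting the instance into pieces. Our scheme also uses the distinction between cheap and expensive time windows from~\cite{GGLZ}.

\paragraph{Our Results.}
We consider one lock with lockage time $p$ and capacity $c$, and $k$ streams of identical vessels, where $k$ is part of the input. Our main result, Theorem~\ref{thm:main}, states that comparing the optimal long-run average waiting time with a rational threshold is PSPACE-complete. This holds with all data except the threshold in unary, in each of the following cases:
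\begin{itemize}
\item[(a)] $c=\infty$, all vessels travel in one direction, and $p$ is part of the input;
\item[(b)] $p=1$, the load is less than one, and $c$ is part of the input.
\end{itemize}
The lock has no deadlines and no forbidden periods, so the computation has to be enforced by waiting times alone. In case (a), the memory is the phase of the lockages. In case (b), it is the number of vessels left behind by a full chamber, which is handed back and forth between the two sides. The reductions also show that, unless $\PSPACE\subseteq\mathrm{P/poly}$, optimal periodic schedules have in general no circuits of polynomial size, however much time is spent on finding them (Theorem~\ref{thm:description}). As a by-product, uncapacitated lot sizing with constant costs is PSPACE-hard for periodic demand streams (Corollary~\ref{cor:lot}). Our hardness results do not cover the case in which both $p=1$ and $c=\infty$.

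We complement this with an approximation scheme for all $p$ and $c$ and every load $\rho<1$ (Theorem~\ref{thm:scheme}). It defines a periodic schedule and is pointwise, with running time polynomial in the input length, $p$, $1/\varepsilon$ and $1/(1-\rho)$. In particular, it is fully polynomial on the instances of both reductions. No such scheme exists for $\rho=1$ unless $\mathrm P=\mathrm{NP}$ (Theorem~\ref{thm:full}).

\medskip
Section~\ref{sec:model} introduces the model, and Section~\ref{sec:hard} contains the reductions. Section~\ref{sec:approx} treats approximation, and Section~\ref{sec:concl} lists open problems.

\paragraph{Preliminaries.}
All intervals are intervals of integers, and $a\bmod m$ lies in $[0,m)$. We use three known facts.
\begin{itemize}
\item[(F1)] Deciding the truth of a quantified Boolean formula is PSPACE-complete. Moreover, for every language in PSPACE, membership of words of length $N$ is expressed by a quantified Boolean formula with $N$ free variables that can be constructed in time polynomial in $N$~\cite{SM}.
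\item[(F2)] The comparison of a sum of $N$ numbers of $N$ bits with a further such number has logarithmic-depth circuits of bounded fan-in. Hence it is expressed by a Boolean formula that can be constructed in time polynomial in $N$~\cite[Chapter~1]{Vollmer}.
\item[(F3)] It is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment satisfies at most $9/10$ of the clauses~\cite{Hastad}.
\end{itemize}

\section{Periodic schedules with capacity and lockage time}\label{sec:model}

We state the problem in Section~\ref{sec:def}. In Section~\ref{sec:char}, we show that an optimal periodic schedule exists and that the problem belongs to PSPACE.

\subsection{Problem definition}\label{sec:def}

An instance consists of an integer \emph{lockage time} $p\ge1$, a \emph{capacity} $c\in\{1,2,\dots\}\cup\{\infty\}$, and a list of $k\geq1$ streams, not necessarily distinct. Stream $i$ has a direction $\delta_i\in\{D,U\}$, an integer periodicity $\lambda_i\ge1$ and an offset $\mu_i\in[0,\lambda_i)$. It brings one vessel at every time $t\equiv\mu_i\pmod{\lambda_i}$. We let $a_\delta(t)$ be the number of arrivals in direction $\delta$ at time $t$, and $\Lambda=\lcm(\lambda_1,\dots,\lambda_k)$.

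A \emph{schedule} $\sigma$ assigns to every $t\ge0$ an action $\sigma(t)\in\{D,U,W\}$. The actions $D$ and $U$ start a \emph{lockage} in that direction, and $W$ starts none. Consecutive lockages must have opposite directions and start at least $p$ periods apart. The first direction is free. The queues are given by $n_\delta(-1)=0$ and
\[
n_\delta(t)=\begin{cases}\max\{0,\ n_\delta(t-1)+a_\delta(t)-c\}&\text{if }\sigma(t)=\delta,\\ n_\delta(t-1)+a_\delta(t)&\text{otherwise.}\end{cases}
\]
This recursion is \emph{monotone}: raising a queue by $y$ raises its later values by at least $0$ and at most $y$. We put $C_\sigma(t)=n_D(t)+n_U(t)$ and define the \emph{cost} of $\sigma$ as
\[
C_{\mathrm{avg},\sigma}=\liminf_{T\to\infty}\frac1T\sum_{t=0}^{T-1}C_\sigma(t).
\]
Let $\OPT$ be the infimum of the costs of all schedules. A schedule is \emph{periodic} if there is an $H\geq 1$ with $\sigma(t+H)=\sigma(t)$ for all $t\ge0$. The model of~\cite{GGLZ} is the case $p=1$, $c=\infty$.

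The \emph{load} is $\rho=(2p/c)\max_\delta\sum_{i:\delta_i=\delta}1/\lambda_i$, with $\rho=0$ if $c=\infty$. If $\rho>1$, every schedule has infinite cost, so we assume $\rho\le1$. Any $\ell$ consecutive periods contain at most $k\ell$ arrivals. For finite $c$, the number of arrivals per direction in these periods is also at most
\begin{equation}\label{eq:arrivals}
\rho c\ell/(2p)+k .
\end{equation}

\subsection{Characterizing optimal solutions}\label{sec:char}

Throughout the paper, let $b=6pk$.

\begin{lemma}\label{lem:nonstop}
Suppose that $C_\sigma(t_0)\le b$ and that lockages start at the times $t_0+p,t_0+2p,\dots$. Then $C_\sigma(t)\le C_\sigma(t_0)+b$ for all $t\ge t_0$. If $\rho<1$, then $C_\sigma(t)\le b$ for all $t\ge t_0+2p\lceil b/(1-\rho)\rceil$. The same holds if some vessels are removed from the streams.
\end{lemma}
\begin{proof}
Fix $t$ and $\delta$. Let $s$ be the last time in $(t_0,t]$ with $n_\delta(s)=0$, or $s=t_0$ if there is none, and let $m=\lfloor (t-s)/(2p)\rfloor$. The first $2pm$ periods after $s$ contain $m$ lockages in direction $\delta$, and all of them are full. In particular, $m=0$ if $c=\infty$. The remaining periods up to $t$ bring at most $2pk$ vessels. By~\eqref{eq:arrivals}, we get $n_\delta(t)\le n_\delta(s)+3pk-(1-\rho)m$, which implies both claims.
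\end{proof}

\begin{lemma}\label{lem:exist}
Some periodic schedule has cost $\OPT$. Deciding whether $\OPT\le\gamma$ for a rational $\gamma$ is in \PSPACE, even if all numbers are given in binary.
\end{lemma}
\begin{proof}
A \emph{configuration} consists of $t\bmod\Lambda$, the direction of the next lockage, the time until it may start, and the two queues. Its cost is $n_D+n_U$. Schedules are walks in the infinite graph of configurations. The actions along a cycle form a periodic schedule, and by monotonicity its cost is at most the mean cost of the cycle.

There are $N\le2p\Lambda(b+1)^2$ configurations of cost at most $b$, and by Lemma~\ref{lem:nonstop} they contain a cycle. On a simple cycle of mean at most $b$, the other configurations exceed $b$ by at most $Nb$ in total. Such a cycle therefore has length at most $N(b+1)$ and queues of at most $(N+1)b$. Hence the minimum mean $\gamma^*\le b$ of a simple cycle is attained. A walk with $T$ configurations decomposes into simple cycles and one simple path, so it costs at least $\gamma^*T-Nb$. Thus $\OPT=\gamma^*$. A cycle within the above bounds can be guessed step by step in polynomial space, and Savitch's theorem completes the proof.
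\end{proof}

Let $\sigma$ be a periodic schedule of finite cost, and let $H$ be a common period of $\sigma$ and the arrivals. By monotonicity, the queues at the times $-1,H-1,2H-1,\dots$ are nondecreasing. They are bounded and hence eventually constant. We therefore regard $\sigma$ and its queues as periodic functions on $\mathbb Z$. The cost of $\sigma$ is the mean of $C_\sigma$ over one common period.

\section{Hardness of computing optimal periodic schedules}\label{sec:hard}

In Section~\ref{sec:programs}, we translate quantified formulas into programs that move a token along a line. Sections~\ref{sec:time} and~\ref{sec:cap} make a lock execute such a program, and Section~\ref{sec:mainthm} collects the consequences.

\subsection{Periodic programs}\label{sec:programs}

The \emph{states} are $0,\dots,w$, where $w\ge1$ is given in unary. Every \emph{instruction} applies a map to the states, and there are three kinds.
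\begin{itemize}
\item The \emph{idle} instruction applies the identity.
\item A \emph{move} sends one state $u$ to a neighbouring state $u\pm1$ and fixes all others.
\item A \emph{test} applies the identity, but \emph{fails} in one specified state.
\end{itemize}
All these maps are nondecreasing. A \emph{program} has lines $0,\dots,L-1$, where line $\ell$ is an explicit list of $m_\ell\geq1$ instructions. Step $j=rL+\ell$ belongs to \emph{round} $r\in\mathbb Z$ and executes entry $r\bmod m_\ell$ of line $\ell$. We denote its map by $f_j$. A \emph{run} is a periodic sequence of states $(x_j)_{j\in\mathbb Z}$ such that, for all $j$, we have $x_{j+1}=f_j(x_j)$ and step $j$ does not fail in $x_j$.

An \emph{atom} is a predicate of $r\bmod q$ for some modulus $q$, given by its table. A \emph{guard} is a formula built from atoms with binary $\wedge$ and $\vee$. We write $|\varphi|$ for the number of occurrences of atoms in the guard $\varphi$. Negations can be absorbed into the atoms.

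\begin{lemma}\label{lem:guard}
Given a guard $\varphi$ and states $u,v$ with $|u-v|\ge|\varphi|$, one can construct in polynomial time a sequence of lines $\Pi(\varphi,u,v)$ with the following effect in round $r$. It sends $u$ to $v$ if $\varphi(r)$ holds, and fixes $u$ otherwise. It fixes $v$ and all states outside the interval between $u$ and $v$.
\end{lemma}
\begin{proof}
By symmetry, let $u<v$. For an atom, use $v-u$ lines that execute the moves $u\to u+1,\dots,v-1\to v$ if the atom holds, and are idle otherwise. For $\varphi_1\vee\varphi_2$, use $\Pi(\varphi_1,u,v)$ followed by $\Pi(\varphi_2,u,v)$. For $\varphi_1\wedge\varphi_2$, let $u'=u+|\varphi_1|$ and use $\Pi(\varphi_1,u,u')$, $\Pi(\varphi_2,u',v)$ and $\Pi(\mathrm{true},u',u)$ in this order. The stated effect follows by induction, and there are at most $2|\varphi|(v-u)$ lines.
\end{proof}

\begin{lemma}\label{lem:qbf}
Let $\Phi=\mathsf Q_nv_n\cdots\mathsf Q_1v_1\,\psi(v_1,\dots,v_m)$ be a quantified Boolean formula with $1\le n\le m$.
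\begin{itemize}
\item[(i)] One can construct in polynomial time a program with exactly one run $(x_j)$, and a state $u$, with the following property. From an assignment $z$ to the free variables, one can compute in polynomial time a step $j\ge0$ such that $x_j=u$ if and only if $\Phi(z)$ is false.
\item[(ii)] If $n=m$, one can construct in polynomial time a program that has a run if and only if $\Phi$ is true.
\end{itemize}
\end{lemma}
\begin{proof}
Let $q_1,\dots,q_m$ be the first $m$ primes, and let $P_i=q_1\cdots q_i$, with $P_0=1$. An \emph{$i$-block} consists of $P_i$ consecutive rounds, starting at a multiple of $P_i$. The predicate $\last_i$, which holds in the last round of every $i$-block, is the conjunction of the atoms $r\equiv-1\pmod{q_h}$ for $h\le i$. The predicate $\last_0$ always holds.

In round $r$, we let $v_i$ be true if and only if $r\bmod P_i\ge P_{i-1}$. Then $v_{i+1},\dots,v_m$ are constant on every $i$-block. Within an $i$-block, $v_i$ is false on the first $(i-1)$-block and true on the other $q_i-1\ge1$.

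Each $v_i$ is expressed by a guard of polynomial size. Indeed, for $h\le i$ let $r_h\in[0,P_i)$ be congruent to $r$ modulo $q_h$ and to $0$ modulo $P_i/q_h$. Every bit of $r_h$ is an atom. By the Chinese remainder theorem, $v_i$ is true if and only if
\[
aP_i+P_{i-1}\le r_1+\dots+r_i<(a+1)P_i\quad\text{for some }a\in[0,i),
\]
and (F2) applies. By substitution, $\psi$ becomes a guard of polynomial size as well.

Let $s$ bound the sizes of the guards $\psi,\last_0,\dots,\last_n$, and let $w=(2n+2)s$. The multiples of $s$ are the \emph{main} states, which we name
\[
F_n<\dots<F_0<O<T_0<\dots<T_n .
\]
For main states $u,v$, the \emph{sweep} ``$u\to v$ if $\varphi$'' applies Lemma~\ref{lem:guard} to the consecutive pairs of main states on the way from $u$ to $v$. If $\varphi$ holds, it sends all main states on this way to $v$. It has no other effect on main states. Put $(A_h,B_h)=(T_h,F_h)$ in Part $i$ below if $\mathsf Q_i=\exists$, and $(A_h,B_h)=(F_h,T_h)$ if $\mathsf Q_i=\forall$. The program consists of the following pieces.
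\begin{itemize}
\item \emph{Start.} The moves $u\to u+1$ for all non-main states $u$, in increasing order.
\item \emph{Part $0$.} $O\to T_0$ if $\psi$; then $O\to F_0$ unconditionally.
\item \emph{Part $i$, for $i=1,\dots,n$.} $A_{i-1}\to A_i$ if $\last_{i-1}$; then $B_{i-1}\to B_i$ if $\last_i$; then $B_{i-1}\to O$ if $\last_{i-1}$.
\item \emph{Reset.} $T_n\to O$ if $\last_n$; then $F_n\to O$ if $\last_n$.
\end{itemize}
After Start, the state is a main state. Hence every run is in $O$ at the beginning of every $n$-block, and there is exactly one run.

We claim the following for $i=0,\dots,n$. Suppose that the state is $O$ at the beginning of an $i$-block. Then, after Part $i$ of the last round of the block, it is $T_i$ or $F_i$ according to the truth value of $\mathsf Q_iv_i\cdots\mathsf Q_1v_1\psi$ on the block, and the other of these two states has not been visited in the block.

For $i=0$, this is the effect of Part $0$. Let $i\ge1$. The parts after Part $i$ and the Reset have no effect before the last round of the $i$-block, and Part $i$ has an effect only in the last round of an $(i-1)$-block. So the induction hypothesis applies to the first $(i-1)$-block. If its result is $A_{i-1}$, the quantifier $\mathsf Q_i$ is decided. The state becomes $A_i$, which is fixed by Parts $0,\dots,i$. If the result is $B_{i-1}$, the state returns to $O$ and the next $(i-1)$-block is evaluated in the same way. If the last $(i-1)$-block also yields $B_{i-1}$, the state becomes $B_i$. Since both values of $v_i$ occur, the claim follows.

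For (i), take $u=F_n$ and let $j$ be the first step of the Reset in round $P_n-1+\sum_{i>n}z_iP_{i-1}$. For (ii), insert directly before the Reset a line with a test that fails in $F_n$.
\end{proof}

Both reductions divide time into \emph{stages} $[jS,(j+1)S)$, one for each step $j$, where $S$ is polynomial in $w$. We call an integer function of time \emph{local} if it is polynomially bounded and its value at $jS+\tau$, for $0\le\tau<S$, can be computed in polynomial time from $\tau$, the parity of $j$, and the instructions of steps $j-1$ and $j$.

\begin{lemma}\label{lem:local}
The mean of a local function can be computed in polynomial time. A nonnegative local function is the arrival pattern of a list of streams that can be written in unary in polynomial time.
\end{lemma}
\begin{proof}
Fix $\tau$ and $\ell$, and let $m_{-1}=m_{L-1}$. The times $jS+\tau$ with $j\equiv\ell\pmod L$ split into $2m_{\ell-1}m_\ell$ residue classes modulo $2SLm_{\ell-1}m_\ell$. The function is constant on each class, which yields its mean. For the second claim, take as many streams for each class as the value of the function indicates.
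\end{proof}

\subsection{General lockage time}\label{sec:time}

The idea is to start from one vessel per period and to postpone every arrival to the next time in a prescribed set $Z$. The lock then pays a penalty for every downstream lockage outside $Z$.

Given a program, let $p=4w+3$, $R=2p+1$ and $S=4R$. For every step $j$, put $Z_{4j}=\{4u+1\mid0\le u\le w\}$. For $i=1,2,3$, let $Z_{4j+i}$ consist of the numbers
\[
\pi_u(i)=\begin{cases}4u+1+(f_j(u)-u)\,i&\text{if }f_j(u)\ne u,\\ 4u+1+(i\bmod2)&\text{if }f_j(u)=u,\end{cases}
\]
for all states $u$ in which step $j$ does not fail. Each $Z_h$ is a nonempty subset of $[1,p-1]$, and its elements have the parity of $h+1$. A \emph{track} is a periodic sequence $(y_h)_{h\in\mathbb Z}$ with $y_h\in Z_h$ and $|y_{h+1}-y_h|=1$ for all $h$.

\begin{lemma}\label{lem:track}
Every track defines a run by $y_{4j}=4x_j+1$, and every run arises in this way.
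\end{lemma}
\begin{proof}
A run gives a track by $y_{4j+i}=\pi_{x_j}(i)$. Conversely, consider a track with $y_{4j}=4u+1$. The only possible neighbour of $4u+1$ in $Z_{4j+1}$ is $\pi_u(1)$, so step $j$ does not fail in $u$. If $f_j(u)=u$, then $y_{4j+2}\in\{4u+1,4u+3\}$ and $4u+4\notin Z_{4j+3}$. Hence $y_{4j+3}\in\{4u,4u+2\}$ and $y_{4j+4}=4u+1$. If $f_j(u)\ne u$, then $4u+1\notin Z_{4j+2}$ and $\pi_u(1)\notin Z_{4j+3}$. Hence the track follows $\pi_u$ and arrives at $4f_j(u)+1$.
\end{proof}

Let $Z=\{hR+y\mid h\in\mathbb Z,\ y\in Z_h\}$ and $\xi(t)=t-\max\{z\in Z\mid z\le t\}$. We set
\[
c=\infty,\qquad a_U(t)=0,\qquad a_D(t)=1+\xi(t-1)-\xi(t).
\]
The functions $\xi$ and $a_D$ are nonnegative and local. So Lemma~\ref{lem:local} provides the streams and the mean $\bar\xi$ of $\xi$. Let $\kappa=(R^2-R+1)/(2R)$ and $\gamma=\kappa-\bar\xi$.

\begin{lemma}\label{lem:time}
We have $\OPT\ge\gamma$, with equality if and only if the program has a run. In that case, for every optimal periodic schedule $\sigma$ there is a run such that $x_j=u$ if and only if $\sigma(jS+4u+1)=D$.
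\end{lemma}
\begin{proof}
By Lemma~\ref{lem:exist}, it suffices to consider a periodic schedule $\sigma$ of finite cost. Let $(t_i)_{i\in\mathbb Z}$ be the times of its downstream lockages. Write $g_i=t_{i+1}-t_i=R+\nu_i$, so that $\nu_i\ge-1$. For $t_i\le t<t_{i+1}$, we have $n_D(t)=t-t_i+\xi(t_i)-\xi(t)$. Therefore
\begin{equation}\label{eq:gap}
\sum_{t=t_i}^{t_{i+1}-1}\bigl(n_D(t)+\xi(t)\bigr)=\binom{g_i}2+g_i\xi(t_i).
\end{equation}
Expanding gives
\[
\binom{g_i}2-\kappa g_i=\frac{\nu_i^2-1}2+\frac{2p(p+1)}R\,\nu_i .
\]
Let $o_i=t_i\bmod R$ and $\omega_i=\lfloor(o_i+\nu_i)/R\rfloor$, so that $\nu_i=o_{i+1}-o_i+R\omega_i$. We sum over a common period $H$ of $\sigma$ and the construction. The terms $o_{i+1}-o_i$ cancel, and we obtain
\[
H\,(C_{\mathrm{avg},\sigma}-\gamma)=\sum_iE_i,\qquad\text{where }E_i=\frac{\nu_i^2-1}2+2p(p+1)\omega_i+g_i\xi(t_i).
\]
We have $\omega_i\ge0$ unless $o_i=0$ and $\nu_i=-1$. In that case $\omega_i=-1$, $g_i=2p$ and $\xi(t_i)\ge R-(p-1)=p+2$, so $t_i\notin Z$ and $E_i\ge2p$. In all other cases with $t_i\notin Z$, we have $E_i\ge2p-1/2$. Thus $E_i\ge1$ whenever $t_i\notin Z$.

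If $t_i\in Z$, then $E_i\ge(\nu_i^2-1)/2$. This bound is negative only for $\nu_i=0$, when it equals $-1/2$. But then $t_{i+1}=t_i+R\notin Z$ by parity, so $E_{i+1}\geq 1$. It follows that $\sum_iE_i\ge0$, and that equality requires $t_i\in Z$ and $\nu_i=\pm1$ for all $i$.

The latter condition says that the downstream lockages are at the times $hR+y_h$ for a track $(y_h)$. Conversely, every track gives a schedule, in which the lock starts its return $p$ periods after each of these times. For this schedule, all $\omega_i$ and $E_i$ vanish. Lemma~\ref{lem:track} completes the proof.
\end{proof}

\subsection{Finite capacity}\label{sec:cap}

Now let $p=1$. Almost every period will bring a convoy that fills the chamber, which leaves the lock one wait per stage. The position of this wait encodes the state. It determines how many vessels are left behind on one side, and this number in turn restricts the position of the next wait. Given a program, let
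\[
Q=200w,\qquad S=Q+4w+4,\qquad c=4S^2,\qquad s_u=Q+2+4u\quad(0\le u\le w).
\]
Note that $S$ is even, $S\le2Q$ and $s_w=S-2$.

\paragraph{Slots and convoys.}
In stage $j$, the \emph{writer} is side $D$ if $j$ is even and side $U$ if $j$ is odd. The other side is the \emph{reader}. We refer to the periods of a stage by $\tau\in[0,S)$. All of them except $S-2$ are \emph{slots}. The even slots and slot $S-1$ belong to the writer, and the other slots belong to the reader. Thus the slots alternate between the sides, also across stages.

Slot $Q$ is the \emph{flush} and has no vessels. Every other slot $\tau$ has a \emph{convoy} of $c$ vessels on its side. Of these, $c-e_j(\tau)$ arrive in period $\tau$ and $e_j(\tau)$ arrive in period $\tau+1$. The numbers $e_j(\tau)$ vanish outside the \emph{groups} $[s_{i-1},s_i)$, $1\le i\le w$. Each group has two writer slots and two reader slots.

\paragraph{Late vessels of the writer.}
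Let $h_j(u)=2$ if step $j$ fails in $u$, and $h_j(u)=2(f_j(u)-u)$ otherwise. At most one value of $h_j$ is nonzero, and it is $\pm2$. Put $\eta_j(0)=0$. For $i=1,\dots,w$, define
\[
m=\frac{2S+Q-s_{i-1}}2,\quad N=2c+\frac{h_j(i)-h_j(i-1)}2,\quad \beta=(-N)\bmod m,\quad\alpha=\frac{N-(m-1)\beta}m .
\]
These are integers, with $Q<m<S$ and $|N-2c|\le1$. They satisfy
\begin{equation}\label{eq:ab}
2m\alpha+2(m-1)\beta=4c+h_j(i)-h_j(i-1)\qquad\text{and}\qquad 2m\alpha\ge4c-2S^2=7c/2 .
\end{equation}
We set
\[
e_j(s_{i-1})=\eta_j(i-1)+\alpha,\qquad e_j(s_{i-1}+2)=\eta_j(i)=\eta_j(i-1)+\alpha+\beta .
\]
The function $\eta_j$ is strictly increasing. Since $\alpha+\beta\le(2c+1)/Q$, we have $\eta_j(w)+1\le Y$, where $Y=c/50$.

\paragraph{Late vessels of the reader.}
For both reader slots $\tau$ of group $i$ in stage $j+1$, we set
\[
e_{j+1}(\tau)=1+\max\{\eta_j(u)\mid f_j(u)<i\},
\]
or $e_{j+1}(\tau)=0$ if this set is empty. As $f_j$ is nondecreasing, these slots satisfy
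\begin{equation}\label{eq:read}
e_{j+1}(\tau)\le\eta_j(u)\iff i\le f_j(u).
\end{equation}

All numbers $e_j(\tau)$ are at most $Y$. The arrival patterns are local, so Lemma~\ref{lem:local} provides the streams. Each side receives $S-2$ convoys in $2S$ periods, and hence $\rho=1-2/S$.

\paragraph{Regular schedules.}
A stage is \emph{regular} if its first lockage serves the writer and it contains exactly one action $W$, at a position $s\le S-2$. The lockages of a regular stage correspond in order to its slots. We call slot $\tau$ \emph{delayed} if $s\le\tau\le S-3$, since its lockage then starts in period $\tau+1$. The other slots are \emph{punctual}.

The \emph{backlog} of a side after one of its slots is the number of vessels in its convoys up to this slot that have not left by the corresponding lockage. Let $y$ be the previous backlog of the side. A punctual lockage finds $y+c-e_j(\tau)$ vessels, and a delayed one finds $y+c$, except at the flush, where it finds $y$. So the new backlog is
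\begin{equation}\label{eq:backlog}
\begin{cases}\max\{y,e_j(\tau)\}&\text{at a punctual slot with a convoy,}\\ y&\text{at a delayed slot with a convoy,}\\ \max\{0,y-c\}&\text{at the flush.}\end{cases}
\end{equation}
A schedule is \emph{regular} if all its stages are. Its backlogs never exceed $Y$, and every flush clears the backlog of its side.

\begin{lemma}\label{lem:regular}
Every optimal periodic schedule $\sigma$ is regular.
\end{lemma}
\begin{proof}
Call the boundary before stage $j$ \emph{heavy} if $C_\sigma(jS-1)\ge c/2$, and \emph{light} otherwise. At a light boundary, the action at time $jS-1$ serves the side on which $c$ vessels have just arrived.

Consider a stage between two light boundaries. Its first lockage and its last action serve the writer, so the number of its lockages is odd. The reader receives $(S-2)/2$ convoys during the stage and ends with fewer than $c/2$ vessels. It is therefore served at least $(S-2)/2$ times. Thus there are exactly $S-1$ lockages, and the stage is regular.

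It remains to exclude heavy boundaries. Obtain $\sigma'$ from $\sigma$ by replacing every stage next to a heavy boundary with the regular stage that waits at $S-2$. Then $\sigma'$ is a regular periodic schedule. In a replaced stage, we have $C_{\sigma'}(t)\le2Y$. In any other stage, the two schedules agree and $\sigma'$ starts with queues of at most $Y$, so $C_{\sigma'}(t)\le C_\sigma(t)+2Y$ by monotonicity. If none of the stages $j-2,j-1,j$ was replaced, the queues coincide in stage $j$, because the two preceding flushes clear the backlogs of both schedules. So the queues differ in at most four stages per heavy boundary.

In each of the $Q$ periods after a heavy boundary, $c$ vessels arrive and at most $c$ leave. In these periods we have $C_\sigma(t)\ge c/2$, and thus $C_{\sigma'}(t)\le C_\sigma(t)+2Y-c/2$. Over a common period, the total cost therefore changes by at most
\[
4S\cdot2Y-Qc/2\le(16/50-1/2)\,Qc<0
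\]
per heavy boundary. Since $\sigma$ is optimal, there is no heavy boundary.
\end{proof}

Let $K_j=4wc-h_j(0)$, and let $\gamma$ be the mean of $\bigl(K_j-\sum_\tau e_j(\tau)\bigr)/S$ over all stages. By Lemma~\ref{lem:local}, it can be computed in polynomial time.

\begin{lemma}\label{lem:cap}
We have $\OPT\ge\gamma$, with equality if and only if the program has a run. In that case, for every optimal periodic schedule $\sigma$ there is a run such that $x_j=u$ if and only if $\sigma(jS+s_u)=W$.
\end{lemma}
\begin{proof}
By Lemmas~\ref{lem:exist} and~\ref{lem:regular}, it suffices to consider a regular periodic schedule $\sigma$. The queue of a side equals the backlog after its most recent lockage, with two corrections in each of its slots $\tau$: we add $c$ if the slot is delayed and has a convoy, and we subtract $e_j(\tau)$. So the total waiting time, increased by the sum of all $e_j(\tau)$, has two parts. The first is $c$ for every delayed convoy. The second is, for every increase of a backlog, its size multiplied by the time until the backlog is cleared.

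An increase in a writer slot $\tau$ is cleared after $2S+Q-\tau$ periods, and an increase in a reader slot after $S+Q-\tau\ge Q$ periods. Both take one period more if the relevant flush is delayed. For a wait at position $s$ in stage $j$, let $V_j(s)$ be the cost of the delayed convoys plus the increases of the writer's backlog, each weighted with $2S+Q-\tau$. This quantity depends only on $j$ and $s$, because the writer's backlog is zero after slot $Q$.

We have $V_j(s_0)=4wc$. Moving the wait from $s_{i-1}$ to $s_i$ makes four convoys punctual. By~\eqref{eq:backlog}, it adds increases $\alpha$ and $\beta$ with weights $2m$ and $2(m-1)$. Hence~\eqref{eq:ab} gives
\begin{equation}\label{eq:valid}
V_j(s_u)=K_j+h_j(u),
\end{equation}
and a wait at $s_u$ leaves the writer with backlog $\eta_j(u)$. If $s_{i-1}<s<s_i$, then $V_j(s)\ge V_j(s_{i-1})+7c/2-3c$ by~\eqref{eq:ab}. If $s<s_0$, then slot $Q+1$ is delayed and $V_j(s)\ge V_j(s_0)+c$. Therefore
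\begin{equation}\label{eq:invalid}
V_j(s)\ge K_j+c/2-2>K_j+2w\qquad\text{for }s\notin\{s_0,\dots,s_w\}.
\end{equation}

Let $s^{(j)}$ be the position of the wait in stage $j$, and let $\Delta_j$ be the total increase of the reader's backlog in this stage. If $s^{(j)}=s_u$, we call the stage \emph{valid} and put $x_j=u$. Otherwise, we put $x_j=0$. Summing over a common period $H$ and inserting a telescoping term, we get
\begin{equation}\label{eq:total}
H\,(C_{\mathrm{avg},\sigma}-\gamma)\ge\sum_jE_j,\qquad\text{where }E_j=V_j(s^{(j)})-K_j+Q\Delta_{j+1}+2(x_j-x_{j+1}).
\end{equation}
Equality holds if all stages are valid and all $\Delta_j$ vanish.

If stage $j$ is not valid, then $E_j>0$ by~\eqref{eq:invalid}. If it is valid, then~\eqref{eq:valid} gives
\[
E_j=2\bigl(f_j(x_j)-x_{j+1}\bigr)+Q\Delta_{j+1}+\begin{cases}2&\text{if step $j$ fails in }x_j,\\0&\text{otherwise.}\end{cases}
\]
Suppose that $x_{j+1}>f_j(x_j)$. Then stage $j+1$ is valid, and its group $x_{j+1}$ is punctual. Its reader starts with backlog $\eta_j(x_j)$, so $\Delta_{j+1}\ge1$ by~\eqref{eq:read} and~\eqref{eq:backlog}. This gives $E_j\ge Q-2w>0$. If instead $x_{j+1}\le f_j(x_j)$, then $E_j\ge0$, and equality requires that $x_{j+1}=f_j(x_j)$ and that step $j$ does not fail. Hence the cost of $\sigma$ is at least $\gamma$, with equality only if all stages are valid and $(x_j)$ is a run.

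Conversely, given a run, let stage $j$ wait at $s_{x_j}$. The punctual groups of stage $j+1$ are those with $i\le f_j(x_j)$. By~\eqref{eq:read}, all $\Delta_j$ vanish. So all $E_j$ vanish and~\eqref{eq:total} is an equality, which shows that the cost is $\gamma$.
\end{proof}

\subsection{The complexity of optimal schedules}\label{sec:mainthm}

\begin{theorem}\label{thm:main}
Deciding whether $\OPT\le\gamma$, for a given instance and a rational $\gamma$ in binary, is \PSPACE-complete. This holds even if the instance is written in unary, in each of the following cases:
\begin{itemize}
\item[(a)] $c=\infty$ and all streams travel downstream;
\item[(b)] $p=1$ and $\rho<1$.
\end{itemize}
\end{theorem}
\begin{proof}
Membership is Lemma~\ref{lem:exist}. Hardness follows from (F1) and Lemma~\ref{lem:qbf}(ii), combined with Lemma~\ref{lem:time} in case (a) and Lemma~\ref{lem:cap} in case (b).
\end{proof}

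An operator needs the actions of a schedule rather than its cost, and might accept a long computation in advance if it resulted in a short rule. The next theorem addresses both points.

\begin{theorem}\label{thm:description}
The following holds for unary instances $I$ in each of the cases (a) and (b).
\begin{itemize}
\item[(i)] Unless $\mathrm P=\PSPACE$, there is no choice of optimal periodic schedules $\sigma_I$ for which $\sigma_I(t)$ can be computed in polynomial time from $I$ and the binary encoding of $t$.
\item[(ii)] Unless $\PSPACE\subseteq\mathrm{P/poly}$, there is no such choice for which the map $t\mapsto\sigma_I(t)$ on $\ell$-bit times has Boolean circuits of size polynomial in $|I|+\ell$.
\end{itemize}
\end{theorem}
\begin{proof}
Take a language in PSPACE and a length $N$. Apply Lemma~\ref{lem:qbf}(i) to the formula from (F1), and then Lemma~\ref{lem:time} or~\ref{lem:cap}. In polynomial time, this yields an instance $I$ that depends only on $N$. Every optimal periodic schedule of $I$ encodes the unique run of the program. Hence membership of a word $z$ of length $N$ is determined by a single action of $\sigma_I$, at a time that can be computed from $z$ in polynomial time. Both statements follow.
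\end{proof}

The construction of Section~\ref{sec:time} also applies to the lot-sizing model of Wagner and Whitin~\cite{WW}.

\begin{corollary}\label{cor:lot}
Consider single-item uncapacitated lot sizing without backlogging, with a constant setup cost, unit holding cost, and demand given by a list of periodic streams. It is \PSPACE-hard to decide whether some periodic solution has average cost at most a given rational, even if the streams and the setup cost are written in unary.
\end{corollary}
\begin{proof}
In the notation of Section~\ref{sec:time}, let the demand at time $t$ be $a_D(-t)$, and let the setup cost be $(R^2-1)/2$. Let orders be placed at the times $-t_i$, now with arbitrary gaps $g_i=R+\nu_i\ge1$. It is optimal to serve each demand from the latest order, and then the holding cost equals the waiting time in~\eqref{eq:gap}. Since
\[
\frac{R^2-1}2+\binom{g_i}2-\Bigl(R-\frac12\Bigr)g_i=\frac{\nu_i^2-1}2,
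\]
the total excess over the rate $R-1/2-\bar\xi$ is the sum of the terms $E_i=(\nu_i^2-1)/2+g_i\xi(t_i)$. If $t_i\notin Z$, then $E_i\ge(\nu_i^2-1)/2+R+\nu_i\ge R-1$. As in Lemma~\ref{lem:time}, the sum is nonnegative and can vanish if and only if there is a run.
\end{proof}

\section{Computing near-optimal periodic schedules}\label{sec:approx}

In Sections~\ref{sec:plans} and~\ref{sec:scheme}, we assume $\rho<1$ and cut time into windows that can be optimized separately. The optimum may be exponentially small, so a cut must be free unless enough waiting is unavoidable nearby. Section~\ref{sec:full} treats the case $\rho=1$. We use the parameters
\[
d=4pb+2p,\qquad B=\lceil5d/(1-\rho)\rceil,\qquad G=2bB+kB^2,\qquad \ell=6p(5G+2).
\]

\subsection{Cutting and joining plans}\label{sec:plans}

A \emph{plan} for a set of vessels gives each of them a departure time, no earlier than its arrival, subject to three conditions. Departures in opposite directions differ by at least $p$. Departures in the same direction are equal or differ by at least $2p$. At most $c$ vessels depart together. A vessel \emph{waits} at time $t$ if it has arrived by $t$ and departs after $t$, and the cost of a plan is the total waiting time.

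The restriction of a plan to a subset of the vessels is a plan. A schedule gives a plan by serving each queue in order of arrival. Conversely, a plan is \emph{completed} to a schedule by starting an empty lockage $p$ periods after a loaded one whenever the next loaded lockage has the same direction. The queues of this schedule are no longer than those of the plan.

A plan for vessels arriving before $z$ \emph{closes at $z$} if all its departures are before $z+d-2p$. A plan for vessels arriving from $z$ on \emph{opens at $z$} if all its departures are at $z+d$ or later. The union of two such plans is a plan.

\begin{lemma}\label{lem:cut}
Consider a plan for finitely many vessels.
\begin{itemize}
\item[(i)] If they all arrive before $z$, the plan can be made to close at $z$ at an extra cost of at most $2bB$. Nothing is changed up to the last time $t_0<z$ at which at most $b$ vessels wait.
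\item[(ii)] If they all arrive from $z$ on, the plan can be made to open at $z$ at an extra cost of at most $kB^2$. Only departures in $[z,z+B)$ are changed, and they remain in this interval.
\end{itemize}
\end{lemma}
\begin{proof}
For (i), keep the departures up to $t_0$ and start lockages at $t_0+p,t_0+2p,\dots$. By Lemma~\ref{lem:nonstop}, at most $2b$ vessels wait at any later time, so all have left before $z+4pb=z+d-2p$. After the first $2p\lceil b/(1-\rho)\rceil\le B-d$ periods, at most $b$ vessels wait. In the old plan, more than $b$ vessels wait throughout $(t_0,z)$. So the cost rises in at most $B$ periods, by at most $2b$ in each.

For (ii), complete the plan to alternating lockages at times $t_1<t_2<\cdots$. Call a period \emph{idle} if it lies in no interval $[t_i,t_i+p)$. Suppose first that $[z,z+B-d)$ has at least $d$ idle periods. Postpone the lockages to $t_1'=\max\{t_1,z+d\}$ and $t'_{i+1}=\max\{t_{i+1},t'_i+p\}$. Then $t_i'-t_i$ is the positive part of $d$ minus the number of idle periods in $[z,t_i)$. So only lockages before $z+B-d$ are moved, by at most $d$.

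Otherwise, more than $(B-3d-p)/p$ lockages start in $[z+d,z+B-d)$, and at least $(B-4d)/(2p)>0$ of them in each direction. For finite $c$, they offer each direction at least
\[
c(B-4d)/(2p)\ge\rho cB/(2p)+k
\]
places. By~\eqref{eq:arrivals}, this suffices for all vessels that arrive in $[z,z+B)$. Hence, for finite or infinite $c$, the vessels that departed before $z+d$ can be moved to free places in these lockages. In both cases, at most $kB$ vessels are postponed, each by less than $B$.
\end{proof}

An interval is \emph{quiet} if letting all its vessels depart on arrival is a plan. A plan is \emph{still at $z$} if no vessel waits during $[z-3p,z+3p)$. Suppose that this interval is quiet. Then a plan for vessels arriving before $z$ and a plan for vessels arriving from $z$ on can be joined whenever both are still at $z$. Indeed, all departures of the first plan precede $z$. So a violation would involve two departures in $[z-2p,z+2p)$, and both of these take place on arrival.

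\begin{lemma}\label{lem:still}
Let $P$ be a cheapest plan for the vessels arriving in a finite interval $I$. If $[z-\ell,z+\ell)\subseteq I$ is quiet, then $P$ is still at $z$.
\end{lemma}
\begin{proof}
Let $J=[z_1,z_2)\subseteq I$ have length at least $B$, and let $P_J$ be any plan for its vessels. By Lemma~\ref{lem:cut}, we can close $P_J$ at $z_2$ and then open it at $z_1$. We can also close the restriction of $P$ to the earlier vessels at $z_1$, and open its restriction to the later vessels at $z_2$. The union of the three is a plan, and the changes cost at most $2G$. Since $P$ is cheapest, the vessels of $J$ wait in total at most $2G$ longer in $P$ than in $P_J$.

If $J$ has length $B$, then Lemma~\ref{lem:nonstop} gives a plan $P_J$ of cost at most $b(B+d)\le G$. So no vessel waits longer than $3G$ in $P$. If $J=[z-\ell,z+\ell)$, there is a plan $P_J$ of cost zero, so these vessels wait at most $2G$ in total. Thus there are at most $5G$ periods of $[z-\ell,z+\ell)$ in which some vessel waits.

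Each of $[z-\ell,z-6p)$ and $[z+6p,z+\ell)$ splits into $5G+1$ intervals of length $6p$. Hence $P$ is still at the midpoint $z'$ of one of them on the left, and at the midpoint $z''$ of one on the right. By the joining rule, we obtain a plan if we let all vessels of $[z',z'')$ depart on arrival and keep $P$ elsewhere. Since $P$ is cheapest, these vessels do not wait in $P$ either. All earlier vessels leave before $z'$, so $P$ is still at $z$.
\end{proof}

\subsection{Approximation scheme}\label{sec:scheme}

Let $\varepsilon>0$ and $h=\lceil G/\varepsilon\rceil$. We extend the streams to all of $\mathbb Z$. The intervals $[2i\ell,2(i+1)\ell)$ are the \emph{cells}, and the intervals $[2ih\ell,2(i+1)h\ell)$ are the \emph{segments}. The schedule $\sigma_\varepsilon$ is defined in three steps.
\begin{itemize}
\item[(i)] If a segment contains a quiet cell, place a \emph{quiet cut} at the midpoint of the first such cell. Otherwise, place a \emph{busy cut} at the midpoint of its first cell.
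\item[(ii)] For every \emph{window} $[z,z')$ between consecutive cuts, choose a cheapest \emph{admissible} plan for its vessels. Admissible means that the plan is still at each quiet end, opens at $z$ if $z$ is busy, and closes at $z'$ if $z'$ is busy. Ties are broken by a fixed rule that uses only times relative to $z$.
\item[(iii)] Complete the union of these plans to a schedule.
\end{itemize}

\begin{theorem}\label{thm:scheme}
If $\rho<1$, then $\sigma_\varepsilon$ is a periodic schedule of cost at most $(1+\varepsilon)\OPT$. The action $\sigma_\varepsilon(t)$ can be computed in time polynomial in the binary encoding length of the instance and $t$, and in $p$, $1/\varepsilon$ and $1/(1-\rho)$.
\end{theorem}
\begin{proof}
\noindent\emph{Time complexity.}
Windows have length between $2\ell$ and $4h\ell$, and the cuts near a given time are found by listing the arrivals. Step (ii) is a shortest path computation over the periods of $[z,z'+d)$. A node records the period, the two queue lengths, and the direction and time of the last departure. Admissibility only forbids departures or nonempty queues in specified periods. To find $\sigma_\varepsilon(t)$, we need the loaded lockages at $t$ and $t-p$ and the direction of the next loaded lockage. These belong to the window containing $t$, the window before it, or the first later window that contains an arrival. The latter is located by computing the next arrival of each stream.

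\medskip
\noindent\emph{Correctness.}
Let $I$ be a union of consecutive segments, and let $P$ be a cheapest plan for its vessels. By Lemma~\ref{lem:still}, $P$ is still at all quiet cuts in $I$. Restrict $P$ to a window $[z,z')\subseteq I$. Close this plan at $z'$ if $z'$ is busy, and then open it at $z$ if $z$ is busy. If $z$ is quiet, closing preserves stillness at $z$, since $t_0\ge z+3p-1$ in Lemma~\ref{lem:cut}(i). Opening preserves the condition at $z'$, since $z+B\le z'-3p$. So every window has an admissible plan, and the modifications cost at most $G$ per busy cut.

In a segment with a busy cut, each of the $h$ cells contains a vessel that waits in $P$. Hence the number of busy cuts in $I$ is at most $\mathrm{cost}(P)/h$. The chosen plans of the windows inside $I$ therefore cost at most $(1+\varepsilon)\,\mathrm{cost}(P)$ in total. An optimal periodic schedule shows that $\mathrm{cost}(P)\le|I|\cdot\OPT+O(1)$, where the constant does not depend on $I$.

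The plans of adjacent windows can be joined, as observed in Section~\ref{sec:plans}. Other pairs of windows do not interact, because $2\ell>d+2p$. The union is periodic with period $\lcm(2h\ell,\Lambda)$, and so is its completion. Letting $|I|$ tend to infinity gives the bound on the cost.
\end{proof}

In the instances of Section~\ref{sec:hard}, both $p$ and $1/(1-\rho)$ are polynomially bounded. Thus the instances that prove Theorem~\ref{thm:description} have $(1+\varepsilon)$-optimal periodic schedules with circuits of size polynomial in the input length and $1/\varepsilon$.

\subsection{Full load}\label{sec:full}

\begin{theorem}\label{thm:full}
It is NP-hard to compute the first action of a periodic schedule of cost at most $1.04\cdot\OPT$, even for unary instances with $\rho=1$, $p=1$ and only downstream traffic.
\end{theorem}
\begin{proof}
Take a formula with $m$ clauses as in (F3). By repeating clauses, we may assume that $\theta=0.95m$ is an integer. Every integer $r$ defines an assignment, in which the $i$-th variable is true if and only if the $i$-th prime divides $r$. Every assignment arises in this way. Let $s(r)$ be the number of satisfied clauses, with maximum $s^*$ and mean $\bar s$. Put $c=2m$ and
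\[
a_D(4r)=m-s(r),\quad a_D(4r+1)=m-\theta+s(r),\quad a_D(4r+2)=m+\theta,\quad a_D(4r+3)=m .
\]
The value of a clause depends only on $r$ modulo a product of three primes. So these arrivals are produced by polynomially many streams with polynomial periodicities.

The load is $1$, and hence a periodic schedule that contains a wait has infinite cost. Only the two alternating schedules remain. If $\sigma(0)=D$, then $n_D(4r+2)=\max\{n_D(4r-2),s(r)\}$, which eventually equals $s^*$. From then on, the queues at the times $4r,\dots,4r+3$ are
\[
s^*-s(r),\quad s^*+m-\theta,\quad s^*,\quad s^*+m .
\]
If $\sigma(0)=U$, then for $r\geq1$ they are $\theta+m-s(r)$, $0$, $m+\theta$ and $\theta$. The two costs are thus $s^*+K$ and $\theta+K$, where $K=(2m-\theta-\bar s)/4$ lies between $0$ and $0.27m$. Since $s^*=m$ or $s^*\le0.9m$, the costs differ by at least $0.05m$, and the smaller one is at most $1.22m$. So only the better schedule is within a factor $1.04$ of the optimum. It starts with $U$ if and only if the formula is satisfiable.
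\end{proof}

\section{Conclusions}\label{sec:concl}

We showed that a single lock with periodic traffic is PSPACE-complete to optimize once its capacity or its lockage time is part of the input. Unless $\PSPACE\subseteq\mathrm{P/poly}$, an optimal periodic schedule cannot in general be given by a short rule. Below full load, a rule that inspects only a few time windows comes within any desired factor of the optimum.

On the practical side, our windows are long, and we have not tried to shorten them. Vessels with individual sizes and loading times inherit our lower bounds, but the approximation scheme does not cover them.

On the theoretical side, both reductions use a growing number of streams, together with a growing lockage time or capacity. It would be interesting to know whether PSPACE-hardness persists for a fixed number of streams with binary data, or when $p$ and $c$ are both fixed.

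\end{document}
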